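# Near-Optimal Rates for Binary Multimodal Classification under Approximate Conditional Independence

Claude

*Autonomous unpublished manuscript*

***Abstract*—Conditional independence of the modalities given the label can greatly reduce the number of training samples, but it rarely holds exactly. We determine how much of this gain survives when it holds approximately. For every countable class of binary classifiers on $k$ modalities, we characterize the minimax excess risk from $n$ samples up to a factor polynomial in $k$ and $\log n$. The dependence level $\rho\le1$ may be measured by conditional mutual information, $\chi^2$-divergence or squared Hellinger distance. The rate is attained by an estimator that combines the empirical and the conditionally independent distributions with one data-driven coefficient per scale. It needs no knowledge of $\rho$, but is not computationally efficient in general. For two modalities, every class of linear VC dimension $d$ is learned with excess risk at most $d/\sqrt n+\rho$ up to logarithms, whereas risk minimization with any single coefficient can lose order $\sqrt\rho$. For three or more modalities, an additional nonparametric regime appears.**

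## I. Introduction

A multimodal classifier can have an enormous capacity even when it is simple in each modality separately. If the modalities are independent given the label, they can be recombined across samples of the same class, and only the capacity in each modality matters. When independence fails, recombination introduces a bias. Peng, Wang and Huang [1] and Wang *et al.* [2] studied this trade-off through a linear combination of the empirical distribution and its conditionally independent version. For finite alphabets, [2] expresses the best coefficient through three factors: the sample size, the fitness of the structure, and the number of parameters. That analysis concerns one family of distribution estimators. It leaves open what the best learner can achieve in classification, and what replaces the number of parameters for continuous modalities and general classifiers.

Learning theory gives a partial answer. Under exact independence, the relevant quantity is the VC dimension $d$ along axis-parallel lines, called the linear VC dimension; see Cai and Daskalakis [3] and Livni and Mansour [4]. Coregliano and Malliaris [5] related its finiteness to bounded packing numbers under product measures. The closest work is by Holzman, Moran and Shlimovich [6]. They proved that $d<\infty$ characterizes uniform estimation under uniform absolute continuity with respect to the product of the marginals, which covers bounded mutual information. For $k$ dependent coordinates and accuracy $\varepsilon$, their upper bound on the sample size is at least of order $d^k\varepsilon^{-2k}$, however weak the dependence. Their general lower bound is of order $d\varepsilon^{-2}$. They ask for the optimal bounds, and for an invariant of the class that governs the rate.

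In this work, we find the rate for each individual class of binary classifiers, up to a factor polynomial in $k$ and $\log n$. We treat distributions within a given divergence of conditional independence, with or without a bound on the density ratio. The trade-off of [2] turns out to take place separately at every scale of the class, with the packing entropy at that scale as the number of parameters. The upper bound holds for uniform estimation of the risks, and the lower bound holds for all learners, including improper ones. As one consequence, for fixed $k$ and a bounded density ratio, the sample size $d^k\varepsilon^{-2k}$ improves to $d^k\varepsilon^{-k}$, which is optimal up to logarithms.

Our algorithm joins the linear combination of [2] with chaining [7] and with level-by-level shrinkage as used for wavelets [8]. For the lower bound, we show that every large packing carries a prior that behaves, in terms of information, like independent bits. This step is inspired by the pinning arguments of [9], [10].

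## II. Problem Formulation and Analysis

### A. Fitness and Testing Loss

Let $X=(X_1,\dots,X_k)$, $k\ge2$, take values in a product $\mathcal X$ of standard Borel spaces, and let $Y\in\{0,1\}$ be the label. We observe $n$ i.i.d. samples from their joint distribution $P$. The conditional dependency structure associated with $P$ is

$$P^{(\mathrm M)}\triangleq P_Y\prod_{i=1}^kP_{X_i|Y}.$$

Logarithms are natural. The letters $c,C$ denote positive absolute constants, $\lesssim$ and $\gtrsim$ hide such constants, and $C_k$ depends only on $k$. We write $\mu f=\int f\,d\mu$.

**Definition 1.** *The fitness of the structure is any one of*

$$\mathrm{TC}(P)\triangleq \mathrm{KL}(P\|P^{(\mathrm M)}),\qquad \chi^2(P)\triangleq\int\frac{(dP-dP^{(\mathrm M)})^2}{dP},\qquad \mathrm{He}^2(P)\triangleq\int\big(\sqrt{dP}-\sqrt{dP^{(\mathrm M)}}\big)^2 .$$

*Let $\mathcal P(\rho)$ be the set of distributions with fitness at most $\rho$, and let $\mathcal P_B(\rho)$ be the subset on which also $P\le B\,P^{(\mathrm M)}$.*

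For $k=2$, $\mathrm{TC}(P)=I(X_1;X_2|Y)$, and $\chi^2(P)$ is the fitness measure of [2]. Recall that $\mathrm{He}^2\le\min\{\mathrm{TC},\chi^2\}$. All results below hold for each of the three choices.

Let $\mathcal H$ be a class of measurable maps $\mathcal X\to\{0,1\}$, assumed countable to avoid measurability issues. Put $\ell_h(x,y)=\mathbb 1\{h(x)\ne y\}$ and $L_P(h)=P\ell_h$.

**Definition 2.** *The testing losses for classification and for uniform estimation over a family $\mathcal P$ are*

$$\mathcal E_n(\mathcal P)\triangleq\inf_{\hat g}\sup_{P\in\mathcal P}\mathbb E\Big[L_P(\hat g)-\inf_{h\in\mathcal H}L_P(h)\Big],\qquad \mathcal U_n(\mathcal P)\triangleq\inf_{\tilde L}\sup_{P\in\mathcal P}\mathbb E\sup_{h\in\mathcal H}\big|\tilde L(h)-L_P(h)\big|,$$

*where $\hat g$ and $\tilde L$ are computed from the samples, and $\hat g$ need not belong to $\mathcal H$.*

Minimizing $\tilde L$ over $\mathcal H$ shows that $\mathcal E_n\le2\,\mathcal U_n$.

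### B. Optimal Testing Loss

A *line* is a subset of $\mathcal X$ on which all modalities but one are fixed. A set of classifiers is *$t$-separated* under $\nu$ if $\nu(h\ne h')>t$ for all its distinct members $h,h'$.

**Definition 3.** *The task complexity of $\mathcal H$ is described by:*

- *$d$, the largest size of a shattered subset of a line;*
- *$D\in[d,\infty]$, the usual VC dimension;*
- *$\Gamma(t)$, the supremum of $\log|\mathcal N|$ over all product distributions $\nu$ on $\mathcal X$ and all $\mathcal N\subseteq\mathcal H$ that are $t$-separated under $\nu$.*

We assume throughout that $n\ge3k$ and $1\le d\le n$. For $d>n$, the classical lower bound on a line already makes $\mathcal E_n$ of constant order.

**Theorem 4.** *(a) For $0<\rho\le1$, define $\Psi>0$ by*

$$\Psi^2\triangleq\frac dn+\rho\min\Big\{\rho,\frac Dn\Big\}+\sup_{\rho\le t\le1}\,t\min\Big\{\rho,\frac{\Gamma(t)}n\Big\}.\tag{1}$$

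*Then*

$$\frac{c\,\Psi}{k\log n}\le\mathcal E_n(\mathcal P(\rho))\le2\,\mathcal U_n(\mathcal P(\rho))\le C(k\log n)^{3/2}\,\Psi .$$

*(b) For $B\ge2$ and $0<\rho\le\infty$, define $\Phi>0$ by*

$$\Phi^2\triangleq\frac dn+\sup_{0<t\le1}\,t\min\Big\{t,\rho,\frac{\Gamma(t)}n\Big\}.\tag{2}$$

*Then*

$$\frac{c\,\Phi}{k\log n}\le\mathcal E_n(\mathcal P_B(\rho))\le2\,\mathcal U_n(\mathcal P_B(\rho))\le CB(k\log n)^{3/2}\,\Phi .$$

*Algorithm 1, whose only inputs are $\mathcal H$ and the samples, attains both upper bounds.*

The first term of (1) is the cost of learning under exact conditional independence. The second arises because a fraction of about $\rho$ of the data may ignore the structure altogether. In the third, $\min\{\rho,\Gamma(t)/n\}$ is within a factor two of $\rho\,\alpha^*(t)$, where

$$\alpha^*(t)=\frac{\Gamma(t)/n}{\rho+\Gamma(t)/n}.$$

This has the form of the optimal coefficient in [2], but it varies with the scale $t$.

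**Corollary 5.** *Fix $k$ and $B\ge2$, and let $\approx$ denote equality up to a power of $\log n$ and a constant, both depending only on $k$ and $B$. For $0<\rho\le1$, the worst case over all classes of linear VC dimension $d$ is*

$$\sup_{\mathcal H}\mathcal E_n(\mathcal P(\rho))\approx\sqrt{\frac dn}+\rho+\sqrt\rho\,\min\Big\{1,\Big(\frac{d^k}{n\rho}\Big)^{\frac1{2k-2}}\Big\},\tag{3}$$

$$\sup_{\mathcal H}\mathcal E_n(\mathcal P_B(\infty))\approx\min\{1,\;d\,n^{-1/k}\}.\tag{4}$$

*The same holds for $\mathcal U_n$. For $k=2$, the right side of (3) is at most $2d/\sqrt n+\rho$.*

We illustrate these results with two cases. Both use the Gilbert–Varshamov bound: if $\mathcal H$ shatters a subset $S$ of a grid with $s$ values per modality, then

$$\Gamma\big(|S|/(4s^k)\big)\ge|S|/8.\tag{5}$$

*Case 1 (finite alphabets)*: Let each modality take $q$ values and let $\mathcal H$ contain all classifiers. Then $d=q$, $D=q^k$, $\Gamma\le q^k$ and $\Gamma(1/4)\ge q^k/8$. Hence $\Psi^2$ is of order $q/n+\min\{\rho,q^k/n\}$. Only one scale matters, as in the setting of [2].

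*Case 2 (monotone fusion)*: Let each modality supply a score in $\mathbb N$, and let $\mathcal H$ contain all nondecreasing classifiers. Then $d=1$ and $D=\infty$. Some level set of the coordinate sum in $\{1,\dots,s\}^k$ has at least $s^{k-1}/k$ points, and it is shattered. By (1) and (5), this class attains (3) with $d=1$. For two modalities, the rate stays at $n^{-1/2}$ for all $\rho\le n^{-1/2}$. For three, it is $n^{-1/2}$ for $\rho\le1/n$, then $(\rho/n)^{1/4}$ for $1/n\le\rho\le n^{-1/3}$, and then $\rho$.

A single coefficient cannot achieve these rates in general, even if an oracle chooses it after seeing the data. Let $\hat P_n$ be the empirical distribution of all $n$ samples.

**Proposition 6.** *There is a class with $k=2$ and $d\le2$ with the following property. For $C/n\le\rho\le1$, there is $P\in\mathcal P_2(\rho)$ such that, with probability at least $3/4$, for all $\alpha\in[0,1]$, every minimizer over $\mathcal H$ of*

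$$\big[(1-\alpha)\hat P_n+\alpha\hat P_n^{(\mathrm M)}\big]\ell_h$$

*has excess risk at least $\sqrt\rho/13$.*

On the same class and distributions, Algorithm 1 has expected excess risk at most $n^{-1/2}$ up to logarithms, by the upper bound in (4).

## III. Scale-wise Coefficients on Dependency Structures

In this section, we describe the algorithm and prove the upper bounds. We use two standard facts [11], [12] about the empirical distribution $\hat\mu$ of $s$ samples from $\mu$.

First, for a countable class of sets with VC dimension at most $w$, where $w\ge1$,

$$\mathbb E\sup_A|\hat\mu(A)-\mu(A)|\lesssim\sqrt{\frac ws},\qquad\mathbb E\sup_A\big(\mu(A)-2\hat\mu(A)\big)_+\lesssim\frac{w\log(2s)}s.\tag{6}$$

Second, suppose that a countable class of functions satisfies $|f|\le1$ and $\mu f^2\le\sigma^2$, and has at most $e^K$ restrictions to any $s$ points, where $K\ge1$. Then

$$\mathbb E\sup_f|(\hat\mu-\mu)f|\lesssim\sigma\sqrt{K/s}+K/s.\tag{7}$$

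Indeed, the finite-class bound and contraction give $R\lesssim\sqrt{K(\sigma^2+R)/s}$ for the Rademacher complexity $R$, and (7) follows by symmetrization.

### A. Estimating the Conditional Dependency Structure

Let $\mathcal A$ consist of the sets $\{h\ne h'\}$ with $h,h'\in\mathcal H\cup\{0,1\}$, where $0$ and $1$ are the constant classifiers. By Sauer's lemma, $\mathcal A$ has VC dimension at most $Cd$ on each line. The next lemma follows the coordinate replacement and grid counting arguments of [3], [4], [6].

**Lemma 7.** *(i) Let $\nu=\prod_i\nu_i$ and $\hat\nu=\prod_i\hat\nu_i$, where the $\hat\nu_i$ are independent empirical distributions of $s_i$ samples from $\nu_i$, or fixed point masses if $s_i=0$. Then*

$$\mathbb E\sup_{A\in\mathcal A}|\hat\nu(A)-\nu(A)|\lesssim\sum_i\sqrt{d/(s_i+1)}.$$

*(ii) For $0<t\le1$, $\ \Gamma(t)\le C_k\,d^k\,t^{1-k}\log^k(2d/t)$.*

*Proof.* Let $\mu_i=\hat\nu_1\times\dots\times\hat\nu_i\times\nu_{i+1}\times\dots\times\nu_k$. For $\lambda\in\{1,2\}$, the difference $\mu_{i-1}(A)-\lambda\mu_i(A)$ is an average, over lines in direction $i$, of $\nu_i-\lambda\hat\nu_i$ applied to the section of $A$. The averaging measure is independent of $\hat\nu_i$. We may therefore move the supremum inside the average and apply (6) on each line. Taking $\lambda=1$ and summing over $i$ gives (i).

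For (ii), take $\lambda=2$ and all $s_i=s$. Since $\nu-2^k\hat\nu=\sum_i2^{i-1}(\mu_{i-1}-2\mu_i)$,

$$\mathbb E\sup_{A\in\mathcal A}\big(\nu(A)-2^k\hat\nu(A)\big)\le C2^kd\log(2s)/s.$$

The right side is at most $t$ for $s=\lceil C_k(d/t)\log(2d/t)\rceil$. For some realization, any two classifiers with $\nu(h\ne h')>t$ therefore differ on the support of $\hat\nu$. This support lies on at most $s^{k-1}$ parallel lines, with at most $s$ points on each. Sauer's lemma gives $\Gamma(t)\le ds^{k-1}\log(s+1)$. ∎

Split the data into three parts of size $n_0=\lfloor n/3\rfloor$. Divide the first part into $k$ blocks of size $n_1=\lfloor n/(3k)\rfloor$. Estimate $P_{X_i|Y=y}$ empirically from block $i$, using a fixed point mass if label $y$ is absent there. Estimate $P_Y$ from the whole first part. Let $\hat Q$ be the product of these estimates. Write $Q=P^{(\mathrm M)}$ and

$$\epsilon\triangleq\sup_{A_0,A_1\in\mathcal A}\big|(\hat Q-Q)\{(x,y):x\in A_y\}\big|.$$

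These events include $\{h(x)\ne y\}$ and $\{h(x)\ne h'(x)\}$.

Let $N_{i,y}$ be the number of labels $y$ in block $i$. It is binomial, so $\mathbb E(N_{i,y}+1)^{-1}\le(n_1P_Y(y))^{-1}$. Applying Lemma 7(i) conditionally on the labels gives

$$\mathbb E\,\epsilon\lesssim n^{-1/2}+\sum_yP_Y(y)\sum_i\mathbb E\sqrt{\frac d{N_{i,y}+1}}\lesssim k^{3/2}\sqrt{\frac dn}.\tag{8}$$

### B. The Proposed Algorithm

Let $J=\lceil\frac12\log_2n\rceil$ and $t_j=2^{-j}$. For $0\le j\le J$, let $\mathcal N_j\subseteq\mathcal H$ be a maximal $t_j$-separated set under $\hat Q$. It is finite because $\hat Q$ has finite support. For each $h$, choose $h_j\in\mathcal N_j$ with $\hat Q(h\ne h_j)\le t_j$, and put $h_{J+1}=h$. All choices follow a fixed enumeration of $\mathcal H$. The set $\mathcal N_0$ has a single element $h_0$.

For a signed measure $\mu$ and $1\le j\le J+1$, define the seminorm

$$\|\mu\|_j\triangleq\sup_{h\in\mathcal H}\big|\mu(\ell_{h_j}-\ell_{h_{j-1}})\big|.$$

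---

**Algorithm 1** Scale-wise combination

**Input:** the samples and the class $\mathcal H$

1. Compute $\hat Q$ and the maps $h\mapsto h_j$ from the first part.
2. Let $\hat P$ and $\hat P'$ be the empirical distributions of the second and third parts.
3. For $j=1,\dots,J+1$, set
$$\alpha_j\leftarrow\min\Big\{1,\frac{\|\hat P-\hat P'\|_j}{\|\hat P-\hat Q\|_j}\Big\},\qquad\tilde P_j\leftarrow(1-\alpha_j)\hat P+\alpha_j\hat Q,$$
with $\alpha_j=1$ if the denominator vanishes.
4. Set $\tilde L(h)\leftarrow\hat P\ell_{h_0}+\sum_{j=1}^{J+1}\tilde P_j(\ell_{h_j}-\ell_{h_{j-1}})$.

**return** $\tilde L$ and a minimizer of $\tilde L$ over $\mathcal H$

---

A minimizer exists because $\tilde L$ takes finitely many values. The numerator of $\alpha_j$ measures the sampling noise at scale $j$, and the denominator measures noise and bias together. The next lemma shows that each scale pays only the smaller of the two. Let $\mathbb E_1$ denote expectation given the first part of the data.

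**Lemma 8.** *Let $b_j=\|P-\hat Q\|_j$ and $e_j=\mathbb E_1\|\hat P-P\|_j$. Then*

$$\mathbb E_1\|\tilde P_j-P\|_j\le4\min\{b_j,e_j\}+\sqrt{5/n_0}.$$

*Proof.* Put $z=\|\hat P-P\|_j$ and $r=\|\hat P-\hat P'\|_j$. By the choice of $\alpha_j$,

$$\|\tilde P_j-\hat P\|_j\le r,\qquad\|\tilde P_j-\hat Q\|_j=\big(\|\hat P-\hat Q\|_j-r\big)_+\le b_j+(z-r)_+ .$$

Applying the triangle inequality through $\hat P$ and through $\hat Q$ gives

$$\|\tilde P_j-P\|_j\le2\min\{r,b_j\}+(z-r)_+ .$$

Jensen's inequality and the triangle inequality give $e_j\le\mathbb E_1r\le2e_j$. In particular, $\mathbb E_1(z-r)\le0$. Replacing one sample changes $z-r$ by at most $4/n_0$ in the second part and by at most $2/n_0$ in the third. By the Efron–Stein inequality, its variance is at most $5/n_0$. Thus $\mathbb E_1(z-r)_+\le\sqrt{5/n_0}$. ∎

### C. Proof of the Upper Bounds in Theorem 4

It suffices to assume $\mathrm{He}^2(P)\le\rho$. Telescoping and Lemma 8 give

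$$\mathbb E_1\sup_h|\tilde L(h)-L_P(h)|\lesssim\sum_{j=1}^{J+1}\big(\min\{b_j,e_j\}+n^{-1/2}\big).\tag{9}$$

If $|f|\le\mathbb 1_A$, the Cauchy–Schwarz and triangle inequalities yield

$$|(P-Q)f|\le\sqrt\rho\,\big(\sqrt{P(A)}+\sqrt{Q(A)}\big),\qquad\sqrt{P(A)}\le\sqrt{Q(A)}+\sqrt\rho.\tag{10}$$

Each increment $f=\ell_{h_j}-\ell_{h_{j-1}}$ is supported on $\{h_j\ne h_{j-1}\}$, which has $Q$-measure at most $q_j\triangleq3t_j+\epsilon$. Hence

$$b_j\le2\sqrt{\rho q_j}+\rho+2\epsilon,\qquad Pf^2\le2q_j+2\rho.\tag{11}$$

We next count the increments when $j\le J$ and $t_j\ge2\epsilon$. Put $t=t_j/4$. Both $\mathcal N_j$ and $\mathcal N_{j-1}$ are $2t$-separated under $Q_X$, which is a mixture of two product distributions. For each of these two distributions, a maximal $t$-separated set covers $\mathcal H$ at radius $t$ with at most $e^{\Gamma(t)}$ centers. Two classifiers with the same pair of centers are within $2t$ under $Q_X$. So each net has at most $e^{2\Gamma(t)}$ elements, and (7) applies at level $j$ with

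$$K=1+4\Gamma(t).\tag{12}$$

*Part (a).* Put $\epsilon'=\epsilon+n^{-1/2}$. Suppose first that $j\le J$ and $t_j\ge\max\{2\epsilon,4\rho\}$, so that $t\ge\rho$. By (7), (11) and (12),

$$b_j\lesssim\sqrt{\rho t}+\epsilon,\qquad e_j\lesssim\sqrt{tK/n}+K/n.$$

We use the second bound if $K/n\le\rho$ and the first otherwise. This gives

$$\min\{b_j,e_j\}\lesssim\epsilon+\sqrt{t\min\{\rho,K/n\}}\lesssim\epsilon'+\Psi.$$

At every other level, $q_j\lesssim\rho+\epsilon'$, and so $b_j\lesssim\rho+\epsilon'$. If $\rho\le\epsilon'$, then $b_j\lesssim\epsilon'$. Otherwise $b_j\lesssim\rho$ and $Pf^2\lesssim\rho$. By Sauer's lemma, (7) applies with $K=2D\log(n_0+1)$; when $D=\infty$ we use only the bound on $b_j$. The same case distinction gives

$$\min\{b_j,e_j\}\lesssim\sqrt{\rho\min\{\rho,K/n\}}\lesssim\Psi\sqrt{\log n}.$$

There are $O(\log n)$ levels in (9), and $\mathbb E\epsilon'\lesssim k^{3/2}\Psi$ by (8). This proves the upper bound in (a).

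*Part (b).* From $P\le BQ$ and (10), we have $Pf^2\le Bq_j$ and

$$b_j\le2B\sqrt{q_j\min\{q_j,\rho\}}+2\epsilon.$$

If $j\le J$ and $t_j\ge2\epsilon$, we use (7) and (12) when $K/n\le\min\{t,\rho\}$, and the bound on $b_j$ otherwise. This gives

$$\min\{b_j,e_j\}\lesssim\epsilon+B\sqrt{t\min\{t,\rho,K/n\}}\lesssim B(\epsilon'+\Phi).$$

At every other level, $q_j\lesssim\epsilon'$ and $b_j\lesssim B\epsilon'$. We conclude by (8) and (9) as before. ∎

## IV. Lower Bounds

A packing need not contain a large hypercube. Moreover, an improper learner may predict well without identifying a member of the packing. The usual Assouad and Fano arguments therefore do not apply directly. We replace the hypercube by a suitable prior.

### A. Diffuse Priors

Let $\nu$ be a distribution on $\mathcal X$, and let $h$ be drawn from a finitely supported prior $\pi$ on $\mathcal H$. Write

$$\bar h(x)=\mathbb Eh(x),\qquad v_h=\int(h-\bar h)^2d\nu,\qquad v=\mathbb Ev_h=\int\bar h(1-\bar h)\,d\nu.$$

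**Definition 9.** *The prior is $\gamma$-diffuse under $\nu$ if, for every random variable $Z$ jointly distributed with $h$,*

$$\int I(h(x);Z)\,\nu(dx)\le\frac v\gamma\,I(h;Z).\tag{13}$$

This is a relative of entropic independence [13]. For example, let $\nu$ be uniform on a shattered set of $s$ points, and let the values of $h$ on that set be independent fair bits. Then $v=1/4$, and (13) holds with $\gamma=s/4$.

**Lemma 10.** *Let $0<t\le1$, and let $\mathcal N$ be a finite $t$-separated set under $\nu$ with $\log|\mathcal N|\ge3$. Then $\mathcal N$ carries a $\gamma$-diffuse prior with*

$$v\ge\frac t8,\qquad\gamma=\frac{\log|\mathcal N|}{40\log^2(2/t)}.$$

*Proof.* Let $H$ denote Shannon entropy and $H_b$ binary entropy. Put

$$W(\pi)=\int H_b(\bar h)\,d\nu,\qquad\lambda=\frac{\log|\mathcal N|}{2\log(2/t)}.$$

Among all priors on $\mathcal N$, let $\pi$ maximize the continuous function

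$$H(\pi)-\lambda\log\big(W(\pi)+t\big).\tag{14}$$

Since $t\le W+t\le2$, comparison with the uniform prior gives $H(\pi)\ge\frac12\log|\mathcal N|$. If $p$ is the largest mass of $\pi$, then $H(\pi)\le\log2+(1-p)\log|\mathcal N|$, so $1-p\ge1/4$. Two independent draws $h,h'$ are thus distinct with probability at least $1/4$. Hence $v=\frac12\mathbb E\,\nu(h\ne h')\ge t/8$.

Next, $\min\{\bar h,1-\bar h\}\le2\bar h(1-\bar h)$ and $2v\le1/2$. Concavity of $H_b$ gives $W(\pi)\le H_b(2v)\le2v\log(e/(2v))$. Therefore

$$W(\pi)+t\le v\big(2\log(4e/t)+8\big)\le20\,v\log(2/t).\tag{15}$$

Now let $\pi_Z$ be the posterior given $Z$. It is a competitor in (14). Using also $\log u\le u-1$, we obtain

$$H(\pi_Z)-H(\pi)\le\lambda\log\frac{W(\pi_Z)+t}{W(\pi)+t}\le\lambda\,\frac{W(\pi_Z)-W(\pi)}{W(\pi)+t}.$$

The left side has mean $-I(h;Z)$, and the last numerator has mean $-\int I(h(x);Z)\,d\nu$. Hence $\int I(h(x);Z)\,d\nu\le(W(\pi)+t)\,I(h;Z)/\lambda$. Together with (15), this is (13). ∎

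We now turn a diffuse prior into a hard learning problem. Let $G_h=\mathbb 1\{v_h\le2v\}$ and $a,\eta\in(0,1]$. Define $R_h$ by $X\sim\nu$ and

$$R_h(Y=1\mid X=x)=\tfrac12\big(1+\eta\,G_h\,(h(x)-\bar h(x))\big).$$

Let $\bar P$ be any distribution under which $Y$ is a fair bit independent of $X$, and put

$$P_h=(1-a)\bar P+aR_h.\tag{16}$$

**Lemma 11.** *Suppose that the prior is $\gamma$-diffuse under $\nu$, that $\gamma\ge200$, and that $na\eta^2v\le\gamma/8$. Then every learner has expected excess risk at least $a\eta v/4$ under some $P_h$.*

*Proof.* For any $Z$, write $\bar h_Z(x)=\mathbb E[h(x)|Z]$. Fix $x$ and suppose by symmetry that $\bar h(x)\le1/2$. Squared Hellinger distance is at most relative entropy, so the Cauchy–Schwarz inequality gives

$$\big(\mathbb E|\bar h_Z-\bar h|\big)^2\le\mathbb E\big(\sqrt{\bar h_Z}-\sqrt{\bar h}\big)^2\;\mathbb E\big(\sqrt{\bar h_Z}+\sqrt{\bar h}\big)^2\le8\,\bar h(1-\bar h)\,I(h(x);Z).$$

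Let $g_Z(x)$ be any function that, for each $x$, ranges over an interval of length at most one. Subtracting the midpoint of that interval, and then using Cauchy–Schwarz and (13), we get

$$\mathbb E\int g_Z\,(h-\bar h)\,d\nu\le\frac12\int\mathbb E|\bar h_Z-\bar h|\,d\nu\le v\sqrt{2I(h;Z)/\gamma}.\tag{17}$$

We apply (17) twice. First, $v_h-v=\int(1-2\bar h)(h-\bar h)\,d\nu$. Taking $Z=G_h$ and $g_Z=(1-Z)(1-2\bar h)$ gives

$$\mathbb E\big[(1-G_h)(v_h-v)\big]\le v\sqrt{2\log2/200}\le v/12.$$

Moreover, $\int|h-\bar h|\,d\nu=v_h+v$, which is at most $3(v_h-v)$ when $G_h=0$. Hence

$$\mathbb E\Big[(1-G_h)\int|h-\bar h|\,d\nu\Big]\le v/4.\tag{18}$$

Second, let $Z$ consist of $n$ samples from $P_h$ and any internal randomness of the learner. Let $\bar R$ be the product of $\nu$ and a fair bit. Comparing $P_h$ with $(1-a)\bar P+a\bar R$ and using convexity of relative entropy,

$$I(h;Z)\le na\,\mathbb E\,\mathrm{KL}(R_h\|\bar R)\le na\eta^2v\le\gamma/8.$$

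By (17), the learner's output satisfies $\mathbb E\int\hat g\,(h-\bar h)\,d\nu\le v/2$, whereas $\mathbb E\int h\,(h-\bar h)\,d\nu=v$. Finally,

$$L_{P_h}(\hat g)-L_{P_h}(h)=a\eta\,G_h\int(h-\hat g)(h-\bar h)\,d\nu.$$

By (18), the mean of this quantity is at least $a\eta(v-v/2-v/4)$. ∎

### B. Proof of the Lower Bounds in Theorem 4

We construct distributions that satisfy all three fitness constraints at once. Let $\bar P$ be a product distribution on $\mathcal X$ times a fair bit, and let $P\ll\bar P$. The chain rule gives $\mathrm{TC}(P)\le\mathrm{KL}(P\|\bar P)$. Write $p$ for the densities of $P$ and its marginals with respect to $\bar P$ and its marginals. We will use

$$\frac{dP^{(\mathrm M)}}{dP}=\frac{\prod_ip(x_i,y)}{p(x,y)\,p(y)^{k-1}},\qquad\Big(\frac{1+u}{1-u}\Big)^k\le1+4ku\quad\text{for }0\le u\le\frac1{4k}.\tag{19}$$

*The term $d/n$.* Every distribution whose inputs lie on one line satisfies $P=P^{(\mathrm M)}$. On a shattered set of $d\le n$ points, the classical minimax excess risk is at least $c\sqrt{d/n}$ [14, Sec. 28.2]. Hence $\mathcal E_n\gtrsim\sqrt{d/n}$ in both parts.

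*The entropy term.* We show that, for all $\rho>0$ and $0<t\le1$,

$$\mathcal E_n(\mathcal P_2(\rho))\gtrsim\frac{\sqrt{t\min\{t,\rho,\Gamma(t)/n\}}}{k\log n}.\tag{20}$$

Put $\gamma=\Gamma(t)/(40\log^2(2/t))$. If $t\le n^{-1/2}$ or $\gamma<200$, then (20) follows from $\mathcal E_n\gtrsim n^{-1/2}$. Otherwise, choose a product distribution $\nu$ and a packing that attain $\Gamma(t)$, which is finite by Lemma 7. Take the prior of Lemma 10. In (16), let $\bar P$ be $\nu$ times a fair bit, and set

$$a=1,\qquad\eta^2=\min\Big\{\frac1{16k^2},\frac\rho{16v},\frac\gamma{8nv}\Big\}.$$

Then $\mathrm{TC}(P_h)\le\eta^2G_hv_h\le\rho/8$. All densities $p$ in (19) lie in $[1-\eta,1+\eta]$, so $w=dP_h^{(\mathrm M)}/dP_h$ lies in $[1/2,2]$. On this interval $(w-1)^2\le8(w-1-\log w)$, and hence $\chi^2(P_h)\le8\,\mathrm{TC}(P_h)\le\rho$. Thus $P_h\in\mathcal P_2(\rho)$.

Lemma 11 now gives $\mathcal E_n^2\gtrsim v\min\{v/k^2,\rho,\gamma/n\}$. Since $v\ge t/8$ and $\log(2/t)\lesssim\log n$, this proves (20). Part (b) follows. Taking $t\ge\rho$ in (20) also gives the third term of (1).

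*The term involving $D$.* Let $s=\min\{D,n\}$. If $s<800$, this term is at most $800/n$ and is already covered. Otherwise, let $\nu$ be uniform on a shattered set $S$ of size $s$. Use the prior of independent fair bits, for which $v=1/4$ and $\gamma=s/4$. Let $\bar P$ be the product of the marginals of $\nu$, times a fair bit, and set

$$a=\frac\rho{4k\log n},\qquad\eta^2=\min\Big\{1,\frac s{8na}\Big\}.$$

Each point of $S\times\{0,1\}$ has $\bar P$-mass at least $s^{-k}/2$. Therefore

$$\mathrm{TC}(P_h)\le a\,\mathrm{KL}(R_h\|\bar P)\le a\log(2s^k)\le\rho.$$

Also $p(x,y)\ge1-a$ and $p(y)\ge1-a$. Since $R_h$ and $\bar P$ have the same $X_i$-marginal, $p(x_i,y)\le1+a$. By (19),

$$\chi^2(P_h)=\int\frac{dP_h^{(\mathrm M)}}{dP_h}\,dP_h^{(\mathrm M)}-1\le4ka\le\rho.$$

So $P_h\in\mathcal P(\rho)$, and Lemma 11 gives

$$\mathcal E_n(\mathcal P(\rho))^2\gtrsim a\min\{a,s/n\}\gtrsim\frac{\rho\min\{\rho,D/n\}}{(k\log n)^2}.$$

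This completes the proof of Theorem 4. ∎

### C. Proofs of Corollary 5 and Proposition 6

*Proof of Corollary 5.* Scales $t<1/n$ contribute at most $1/n$ to (1) and (2). At the other scales, Lemma 7 gives $\Gamma(t)\le C_kd^kt^{1-k}\log^kn$. Put

$$t_*=\min\{1,(d^k/(n\rho))^{1/(k-1)}\},\qquad t_\circ=\min\{1,dn^{-1/k}\}.$$

Because $t^{2-k}$ is nonincreasing, all $0<t\le1$ satisfy

$$t\min\{\rho,d^kt^{1-k}/n\}\le\rho t_*,\qquad t\min\{t,d^kt^{1-k}/n\}\le t_\circ^2.$$

Since also $d/n\le t_\circ^2$, Theorem 4 gives both upper bounds.

For the lower bounds, let $\mathcal H$ consist of the indicators of finite subsets of $\mathbb N^k$ with at most $d$ points on each line. Its linear VC dimension is $d$, and $D=\infty$. For $s\ge d$, it shatters the $ds^{k-1}$ points of $\{1,\dots,s\}^k$ whose coordinate sum modulo $s$ is less than $d$. By (5) with $s=\lfloor d/(4t)\rfloor$, we have $\Gamma(t)\ge d^kt^{1-k}/C_k$ for $t\le1/4$.

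For (4), take $t=t_\circ/4$ in (2). For (3), take $t=t_*/4$ in (1) if $t_*/4\ge\rho$. Otherwise $\rho t_*\le4\rho^2$, and the second term of (1) suffices. ∎

*Proof of Proposition 6.* We encode labels and predictions by $\pm1$. Let $x_i=(\beta_i,w_i)\in\{\pm1\}\times\mathbb N$, and put $g_1(x)=\beta_1$ and $g_2(x)=\beta_1\beta_2$. Let $\mathcal H$ contain $g_2$ and all classifiers obtained by flipping $g_1$ on a finite set with at most one point on each line. There are at most $s+2$ patterns on $s$ points of a line, so $d\le2$.

Put $\delta=\sqrt\rho/6$ and $M=100n^2$. Let $w_1,w_2$ be uniform on $\{1,\dots,M\}$, independent of each other and of $(\beta_1,\beta_2,Y)$, and let

$$P(\beta_1,\beta_2,y)=\tfrac18(1+\delta y\beta_1+2\delta y\beta_1\beta_2).$$

Then $P^{(\mathrm M)}(\beta_1,\beta_2,y)=\frac18(1+\delta y\beta_1)$. All three fitness measures are at most $4\delta^2/(1-3\delta)\le\rho$, and $P\le2P^{(\mathrm M)}$. The risk of $g_1$ is $(1-\delta)/2$ under both distributions. The risk of $g_2$ is $1/2-\delta$ under $P$ and $1/2$ under $P^{(\mathrm M)}$.

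When $n\rho\ge C$, the following three events hold together with probability at least $3/4$:

- No value of $w_1$, and no value of $w_2$, is repeated in the sample.
- $\hat P_n\ell_{g_2}>0$.
- $\hat P_n^{(\mathrm M)}\ell_{g_1}<\hat P_n^{(\mathrm M)}\ell_{g_2}$.

The first fails with probability at most $n^2/M$, and the second with probability at most $(2/3)^n$. The third follows from Chebyshev's inequality. Indeed, both sides are Lipschitz functions of the eight empirical frequencies of $(\beta_1,\beta_2,Y)$ near their means, where the gap is $\delta/2$.

On these events, flip $g_1$ at the sample points that it misclassifies. The resulting classifier lies in $\mathcal H$ and has zero loss under $\hat P_n$. Its loss under $\hat P_n^{(\mathrm M)}$ is at most that of $g_1$, since this distribution pairs each sample point only with its own label. It therefore strictly beats $g_2$ for every $\alpha$.

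Every minimizer is thus a modification of $g_1$ on a set of $P$-measure at most $1/(2M)$. Its excess risk is at least $\delta/2-1/(2M)\ge\sqrt\rho/13$. ∎

## V. Conclusion

For every countable class of binary classifiers, we have characterized how the sample size, the fitness of the conditional dependency structure and the task complexity determine the minimax excess risk, up to a factor polynomial in $k$ and $\log n$. One data-driven coefficient per scale attains this risk, while a single coefficient can be polynomially worse. Within the same factors, classification is as hard as estimating all risks uniformly.

Our bounds do not resolve logarithmic effects. In particular, for fixed $\rho$ and $D=\infty$, Theorem 4(a) does not decide whether the risk tends to zero; for bounded mutual information, such convergence is the subject of [6]. The exact logarithmic factors and efficient implementations for specific classes remain open.
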